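# Averaging Rules that Decide the General S-Procedure

Claude

*Autonomous unpublished manuscript*

Volle and Barro characterized the validity of the general S-procedure through the closed convex hull of a cone. We show that few convex combinations are needed. For arbitrary data on a locally convex space, if the closure is replaced by adding epigraphs of continuous seminorms before averaging, then midpoints along any total set of directions suffice. More generally, we give a linear-algebraic condition under which a family of averaging rules suffices. The condition is also necessary for finite families and for families of directions, and in $\mathbb R^p$, $p\ge2$, the least number of rules is $p-1$. For constraints given by a convex cone with nonempty interior, a total set of directions suffices without the seminorms, provided that Slater's condition holds or one direction is interior to the cone.

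Keywords: S-procedure, perturbational duality, directional convexity, theorem of the alternative, Hahn-Banach Theorem.

2020 Mathematics Subject Classification: 90C46, 90C26, 46A22, 26B25.

## 1. Introduction

Consider a function $F:X\times Y\to\overline{\mathbb R}$, where $X$ is a nonempty set and $Y$ is a real Hausdorff locally convex space with dual $Y'$. We compare the statements

$$F(x,0_Y)\ge0\quad\text{for all }x\in X,\tag{1}$$

$$\exists\lambda\in Y':\quad F(x,y)+\langle\lambda,y\rangle\ge0\quad\text{for all }(x,y)\in X\times Y.\tag{2}$$

**Definition 1.1** ([9]). The $S_F$-procedure is *valid* when (1) implies (2). □

For real functions $f,g_1,\dots,g_p$ on $X$, put $F(x,y)=f(x)$ if $g_i(x)\le y_i$ for all $i$, and $F(x,y)=+\infty$ otherwise. This gives the classical S-procedure, which asks whether nonnegativity of $f$ on the feasible set is certified by an inequality $f+\sum\lambda_ig_i\ge0$ with $\lambda\ge0$. De Lara and Hiriart-Urruty [2] proved that it is, under Slater's condition and the convexity of a cone generated by the data.

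The main theorem of Volle and Barro treats an arbitrary $F$. Set

$$\mathcal F:=\{(y,r)\in Y\times\mathbb R:\ \exists x\in X,\ F(x,y)\le r\},\qquad K:=\bigcup_{\theta>0}\theta\mathcal F,\qquad \omega:=(0_Y,-1).$$

By [9, Theorem 2.2], the $S_F$-procedure is valid if and only if

$$\omega\in\overline{\operatorname{co}}\,K\ \Longrightarrow\ \omega\in K.\tag{3}$$

(The cone in [9] also contains the origin, which does not affect (3).) Dinh, Goberna, Long and Volle [3] treat robust problems, using one closed convex hull for each scenario. Chancelier and De Lara [1] give further characterizations in their study of the conditional infimum.

The hull in (3) uses all convex combinations of points of $K$. We ask which of them are needed. To our knowledge, this question has not been studied for the S-procedure.

### 1.1. Notation

We assume $\mathcal F\ne\emptyset$ and write $h(y):=\inf_xF(x,y)$. Thus (1) means that $\omega\notin K$, and (2) means that $h$ has a continuous linear minorant.

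A *cone* is a set invariant under multiplication by positive numbers. *Homogeneous* means positively homogeneous of degree one, unless another degree is specified. A function $k:Y\to\mathbb R$ is *Lipschitz* if $|k(y)-k(y')|\le q(y-y')$ for some continuous seminorm $q$. A subset of $Y$ is *total* if its linear span is dense.

A *rule* $\nu$ is a finite list of weights $\alpha_j>0$ and points $z_j\in Y$ with $\sum\alpha_j=1$ and $\sum\alpha_jz_j=0_Y$. We put $E_\nu:=\operatorname{span}\{z_j\}$. The *rank of $\nu$ modulo* a subspace $L$ is $\dim\big((E_\nu+L)/L\big)$. The *midpoint rule* $\nu_d$ has weights $1/2$ at $\pm d$. For $\Delta\subset Y$ we write $\mathcal N_\Delta:=\{\nu_d:d\in\Delta\}$.

Let $\mathcal N$ be a family of rules. A set $B\subset Y\times\mathbb R$ is *$\mathcal N$-convex* if, for every rule of $\mathcal N$, every $y\in Y$ and every $t>0$,

$$(y+tz_j,r_j)\in B\ \text{ for all }j\quad\Longrightarrow\quad\Big(y,\sum\alpha_jr_j\Big)\in B.$$

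A real function $k$ is $\mathcal N$-convex if its epigraph is, that is, if we always have

$$k(y)\le\sum\alpha_jk(y+tz_j).\tag{4}$$

The smallest $\mathcal N$-convex set containing $A$ is denoted by $\operatorname{co}_{\mathcal N}A$. It is contained in $\operatorname{co}A$, with equality when $\mathcal N$ consists of all rules. See [7] for related hulls defined by sets of directions. Finally, let

$$K^{\mathcal N}:=\bigcap_q\operatorname{co}_{\mathcal N}(K+\operatorname{epi}q),$$

where $q$ ranges over the continuous seminorms on $Y$.

The seminorms play the role of the closure in (3). Indeed, for a cone $A$, both "$\omega\in\overline A$" and "$\omega\in A+\operatorname{epi}q$ for all $q$" say that for every $q$ some $(y,r)\in A$ satisfies $r+q(y)<0$. Hence $\omega\in K^{\mathcal N}$ always implies $\omega\in\overline{\operatorname{co}}\,K$, and the two are the same condition when $\mathcal N$ consists of all rules.

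### 1.2. Main results

Call a closed subspace $L\subset Y$ *saturated* if no rule of $\mathcal N$ has rank one modulo $L$. An intersection of saturated subspaces is saturated: a rule of rank one modulo the intersection would have rank zero modulo each of them, which is absurd. So there is a smallest saturated subspace $V=V(\mathcal N)$.

**Definition 1.2.** The family $\mathcal N$ is *complete* if either $V=Y$, or $V$ has codimension two and $E_\nu\not\subset V$ for some $\nu\in\mathcal N$. □

**Example 1.3.** (a) We have $V(\mathcal N_\Delta)=\overline{\operatorname{span}}\,\Delta$, and $\mathcal N_\Delta$ is complete exactly when $\Delta$ is total.

(b) Let $(e_i)$ be the standard basis of $\ell^2$, and let $\tau_i$ have equal weights at $e_i$, $e_{i+1}$, $-e_i-e_{i+1}$. A saturated subspace for $\{\nu_{e_1},\tau_1,\tau_2,\dots\}$ contains $e_1,e_2,\dots$ in turn. This family is therefore complete, although only one of its rules is carried by a line.

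(c) In $\mathbb R^p$, $p\ge2$, the family $\{\nu_{e_1},\dots,\nu_{e_{p-2}},\tau_{p-1}\}$ is complete, with $V=\operatorname{span}\{e_1,\dots,e_{p-2}\}$. □

Our main result is Theorem 3.2. For a complete family $\mathcal N$ and every $F$, it states that the $S_F$-procedure is valid if and only if

$$\omega\in K^{\mathcal N}\ \Longrightarrow\ \omega\in K.\tag{5}$$

Criterion (3) is the case of all rules. The theorem also determines which seminorms dominate a multiplier. Conversely, among finite families and among the families $\mathcal N_\Delta$, only the complete ones have this property. We do not classify arbitrary infinite families (Remark 3.5).

Theorems 4.1 and 4.2 remove the seminorms for conic constraints, assuming an interior direction or a Slater point. Corollary 4.3 then strictly weakens the convexity hypothesis of [2, Theorem 3] and [9, Proposition 5.2]. Section 5 deals with finitely many inequalities, averaged one at a time.

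The closest earlier result comes from the calculus of variations. Kirchheim and Kristensen [6] proved that a homogeneous real function on a finite-dimensional space, convex along a spanning cone of directions, has a supporting linear function at each point of that cone. Kazaniecki, Stolyarov and Wojciechowski [5] independently obtained the statement at the origin for even functions. Thus Proposition 2.2 below is known when $\dim Y<\infty$ and $\mathcal N=\mathcal N_\Delta$. Its first step uses the passage to infinity along a direction from [6], together with the minimal functional method familiar from proofs of the Hahn-Banach Theorem (see [8]). What we add is the treatment of general rules and spaces, the converse, and the criteria for the S-procedure, where the functions may take infinite values.

## 2. Linear minorants via averaging rules

**Lemma 2.1.** *Let $g:\mathbb R\to\mathbb R$ be continuous and not convex. There are $s_0,A,B\in\mathbb R$ and $\epsilon>0$ such that $g(s)\le A+Bs-\epsilon(s-s_0)^2$ near $s_0$, with equality at $s_0$.*

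**Proof.** After subtracting an affine function, we have $g(a)=g(b)=0<\max_{[a,b]}g$ for some $a<b$. For small $\epsilon>0$, the maximum of $g(s)-\epsilon(s-a)(b-s)$ on $[a,b]$ is positive. It is therefore attained at an interior point $s_0$. □

**Proposition 2.2.** *If $\mathcal N$ is complete, then every homogeneous, Lipschitz, $\mathcal N$-convex function $k:Y\to\mathbb R$ has a continuous linear minorant.*

**Proof.** Let $q$ be a Lipschitz seminorm for $k$. Consider the homogeneous, $q$-Lipschitz, $\mathcal N$-convex minorants of $k$. They are all bounded below by $-q$. Since (4) has finitely many terms, the infimum of a chain of such functions is again one. By Zorn's Lemma there is a minimal one, $m$. The set

$$L:=\{d\in Y:\ m(y+td)=m(y)+t\,m(d)\ \text{ for all }y\in Y,\ t\in\mathbb R\}$$

is a closed subspace on which $m$ is linear. It suffices to prove that $L=Y$.

*Step 1. If $m$ is convex on all lines parallel to $d$, then $d\in L$.*

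The function $\psi_y(s):=m(y+sd)-s\,m(d)$ is convex on $[0,+\infty[$, and $|\psi_y|\le q(y)$ there. Hence it is nonincreasing, with a limit $m'(y)\le m(y)$ at infinity. As a limit of translates of $m$ minus constants, $m'$ is $q$-Lipschitz and $\mathcal N$-convex. It is homogeneous because $\psi_{\theta y}(\theta s)=\theta\psi_y(s)$. By minimality, $m'=m$. The definition of $m'$ gives $m'(y+td)=m'(y)+t\,m(d)$, so $d\in L$.

*Step 2. $L$ is saturated.*

Suppose that a rule has rank one modulo $L$. Write $z_j=c_jd+l_j$ with $d\notin L$ and $l_j\in L$. The $c_j$ are not all zero, $\sum\alpha_jc_j=0$, and $\sum\alpha_jl_j=0_Y$. For fixed $y$, it follows from (4) that $g(s):=m(y+sd)$ satisfies

$$g(s)\le\sum\alpha_jg(s+tc_j),\qquad s\in\mathbb R,\ t>0.$$

If $g$ were not convex, Lemma 2.1 would give $0\le-\epsilon t^2\sum\alpha_jc_j^2$ for small $t>0$. Thus $g$ is convex for every $y$. Step 1 yields $d\in L$, a contradiction.

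*Step 3. $L=Y$.*

Suppose not. By Step 2, $V\subset L$. Completeness then says that $V$ has codimension two and that some rule $\nu$ has $E_\nu\not\subset V$. Since $V$ is saturated, $E_\nu+V=Y$. So the rank of $\nu$ modulo $L$ equals the codimension of $L$, which must be two by Step 2.

Write $Y=\mathbb Ra\oplus\mathbb Rb\oplus L$ and $z_j=c_ja+c_j'b+l_j$. The vectors $(c_j,c_j')$ span $\mathbb R^2$ and have mean zero. The function $n(s,u):=m(sa+ub)$ satisfies

$$n(s,u)\le\sum\alpha_jn(s+tc_j,u+tc_j').$$

If $n(\cdot,1)$ is not convex, then Lemma 2.1 and homogeneity give

$$n(s,u)\le Au+Bs-\epsilon\frac{(s-s_0u)^2}{u}$$

near $(s_0,1)$, with equality at that point. For small $t>0$ we obtain

$$0\le-\epsilon t^2\sum\alpha_j\frac{(c_j-s_0c_j')^2}{1+tc_j'}<0,$$

which is impossible. Hence $n(\cdot,1)$ is convex. Replacing $b$ by $-b$ shows that $n(\cdot,-1)$ is convex too. By homogeneity and continuity, $n(\cdot,u)$ is convex for every $u$. Thus $m$ is convex on all lines parallel to $a$, and Step 1 gives $a\in L$, a contradiction. □

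Step 3 is a discrete form of the classical fact that homogeneous subharmonic functions in the plane are convex. This fact, and its failure in higher dimensions, are noted in [5, Section 5]. A variant of the one-dimensional argument in Step 2 is [5, Lemma 2].

We now show that, for finitely many rules, Steps 2 and 3 exhaust the possibilities.

**Proposition 2.3.** *Assume that $\mathcal N$ is not complete and that*

$$E_\nu\subset V\ \text{ for all but finitely many }\nu\in\mathcal N.\tag{6}$$

*Then there is an even, homogeneous, Lipschitz, $\mathcal N$-convex function on $Y$ that takes a negative value. In particular, it has no linear minorant.*

**Proof.** By (6), the subspace $W:=V+\sum_\nu E_\nu$ is closed. If $W\ne Y$, take a nonzero $\mu\in Y'$ vanishing on $W$. Then $-|\mu|$ has the required properties.

Assume $W=Y$. Then $Y/V$ has finite dimension $n\ge1$, and some rule has nonzero rank modulo $V$. That rank is at least two, and $n=2$ would make $\mathcal N$ complete. Hence $n\ge3$.

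We construct the function on $Y/V$, identified with the Euclidean space $\mathbb R^n$, and then compose it with the quotient map. Rules contained in $V$ impose no condition. There remain finitely many rules in $\mathbb R^n$, each spanning a subspace of dimension at least two.

Finitely many planes do not cover $\mathbb R^n$. Choose a unit vector $v$ outside those spans that have dimension exactly two, and let $P$ be the orthogonal projection onto $v^\perp$. For each remaining rule, the points $Pz_j$ span a subspace of dimension at least two. We claim that

$$k(y):=|Py|-\delta|y|$$

is $\mathcal N$-convex for small $\delta>0$. This suffices, since $k(\pm v)=-\delta$.

Fix one of the rules and let $R:=\max_j|z_j|$. By homogeneity we may take $t=1$ in (4). For $y\ne0$, concavity of the square root gives

$$|y+z|\le|y|+\frac{2\langle y,z\rangle+|z|^2}{2|y|}.$$

Together with the triangle inequality, this yields

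$$\sum\alpha_j|y+z_j|-|y|\le\min\Big\{R,\frac{R^2}{2|y|}\Big\}\le\frac{2R^2}{|y|+R},\tag{7}$$

where the minimum is read as $R$ when $y=0$.

Next choose a unit vector $u$ with $Py=|Py|u$, and put $a_j:=P(y+z_j)$. Then

$$\operatorname{dist}(Pz_j,\mathbb Ru)^2=|a_j|^2-\langle u,a_j\rangle^2\le2(|y|+R)\big(|a_j|-\langle u,a_j\rangle\big).$$

Since $\sum\alpha_j\langle u,a_j\rangle=|Py|$, averaging gives

$$\sum\alpha_j|P(y+z_j)|-|Py|\ge\frac{c}{2(|y|+R)},\qquad c:=\min_{|w|=1}\sum\alpha_j\operatorname{dist}(Pz_j,\mathbb Rw)^2.\tag{8}$$

Here $c>0$, because the $Pz_j$ do not all lie on one line through the origin. By (7) and (8), $k$ satisfies (4) for this rule whenever $\delta\le c/(4R^2)$. There are finitely many rules, so one $\delta>0$ serves for all. □

**Remark 2.4.** In $\mathbb R^{2n}$, $n\ge2$, consider the $n$ rules with equal weights at $\pm e_j,\pm e_{j+n}$. Here $V=\{0\}$, so Proposition 2.3 applies. The resulting function is subharmonic in each pair $(y_j,y_{j+n})$, as one sees by mollifying and letting $t\to0$ in (4). Conjecture 2 in the arXiv version of [5] asserts that even, homogeneous, Lipschitz functions with this property are nonnegative. It therefore fails for $n\ge2$.

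## 3. The $S_F$-procedure and the $\mathcal N$-convex hull

For $B\subset Y\times\mathbb R$, let $k_B(y):=\inf\{r:(y,r)\in B\}\in\overline{\mathbb R}$.

**Lemma 3.1.** *Let $A\subset Y\times\mathbb R$ be a cone and let $B=\operatorname{co}_{\mathcal N}A$.*

(i) *$B$ is a cone, $k_B$ is homogeneous, and $k_B$ satisfies (4) whenever no term on the right is $+\infty$.*

(ii) *If $A+(v,s)\subset A$, then $B+(v,s)\subset B$, and $k_B(y+v)\le k_B(y)+s$ for all $y$.*

**Proof.** Positive multiples and translates of $\mathcal N$-convex sets are $\mathcal N$-convex. Each set $\theta B$, $\theta>0$, contains $A$, hence contains $B$. In (ii), the same is true of $B-(v,s)$. The assertions on $k_B$ follow by taking infima. □

**Theorem 3.2.** *Let $\mathcal N$ be a family of rules in a Hausdorff locally convex space $Y$. Consider the following statements, in which $X$ and $F$ are arbitrary with $\mathcal F\neq\emptyset$.*

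(i) *$\mathcal N$ is complete.*

(ii) *Every homogeneous, Lipschitz, $\mathcal N$-convex function on $Y$ has a continuous linear minorant.*

(iii) *For every $F$ and every continuous seminorm $q$, (2) holds with some $\lambda$ satisfying $|\langle\lambda,\cdot\rangle|\le q$ if and only if $\omega\notin\operatorname{co}_{\mathcal N}(K+\operatorname{epi}q)$.*

(iv) *For every $F$, the $S_F$-procedure is valid if and only if (5) holds.*

*Then* (i)⇒(ii)⇔(iii)⇔(iv). *If (6) holds, in particular if $\mathcal N$ is finite or of the form $\mathcal N_\Delta$, all four statements are equivalent.*

**Proof.** Proposition 2.2 gives (i)⇒(ii). Under (6), Proposition 2.3 gives the converse.

Assume (ii), and let $B:=\operatorname{co}_{\mathcal N}(K+\operatorname{epi}q)$. If $\lambda$ is as in (iii), the half-space $\{(y,r):r+\langle\lambda,y\rangle\ge0\}$ contains $K+\operatorname{epi}q$. It then contains $B$, so $\omega\notin B$.

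Conversely, suppose $\omega\notin B$ and put $k:=k_B$. Since $B$ is a cone, $k(0_Y)\ge0$. By Lemma 3.1,

$$k(y+v)\le k(y)+q(v)\qquad\text{for all }y,v\in Y.$$

Hence $k$ never equals $-\infty$. As $B\ne\emptyset$, it never equals $+\infty$ either. So $k$ is a real, $q$-Lipschitz, homogeneous, $\mathcal N$-convex function. In particular $k(0_Y)=0$ and $k\le q$. Also $k\le h$, because $\mathcal F\subset B$. By (ii), some $\mu\in Y'$ satisfies $\mu\le k$. Then $\lambda:=-\mu$ satisfies (2) and is dominated by $q$. This proves (iii).

Assume (iii). Every $\lambda\in Y'$ is dominated by a continuous seminorm, so

$$(2)\iff\omega\notin K^{\mathcal N}.\tag{9}$$

Since (1) means $\omega\notin K$, statement (iv) follows.

Finally assume (iv). Let $k$ be as in (ii), with Lipschitz seminorm $q$, and set $F(x,y):=k(y)$. Then $K=K+\operatorname{epi}q=\operatorname{epi}k$ is $\mathcal N$-convex and does not contain $\omega$. Thus (1) and (5) hold. By (iv), so does (2), which proves (ii). □

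**Corollary 3.3.** *Let $Y=\mathbb R^p$, $p\ge2$. The least number of rules in a family satisfying Theorem 3.2(iv) is $p-1$.*

**Proof.** Example 1.3(c) has $p-1$ rules. Conversely, let $\mathcal N$ be a finite family satisfying (iv), so that it is complete.

Start from $L=\{0\}$. As long as some rule $\nu$ has rank one modulo $L$, replace $L$ by $L+E_\nu$. Since $V$ is saturated, $L$ stays inside $V$. The process ends at a saturated subspace, hence at $V$. Each step uses a new rule and adds one dimension, so at least $\dim V$ rules lie in $V$. If $V=Y$, this gives $p$ rules. Otherwise it gives $p-2$ rules, and there is another one not contained in $V$. □

The same reduction applies to the robust procedure of [3].

**Corollary 3.4.** *Let $\mathcal N$ be complete. Let $(F_u)_{u\in U}$ be a nonempty family of functions on $X\times Y$, none identically $+\infty$, with cones $K_u$. Let $K$ be the cone, possibly empty, associated with $\sup_uF_u$. The following statements are equivalent:*

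(i) *If $\sup_uF_u$ satisfies (1), then some $F_u$ satisfies (2).*

(ii) *If $\omega\in\bigcap_uK_u^{\mathcal N}$, then $\omega\in K$.*

**Proof.** Apply (9) to each $F_u$. □

**Remark 3.5.** Assumption (6) cannot simply be deleted from the converse. In $\mathbb R^3$, the family of all three-point rules of rank two has $V=\{0\}$ and is not complete. However, letting triangles collapse to segments shows that its continuous $\mathcal N$-convex functions are convex. So Theorem 3.2(ii) holds for this family.

**Remark 3.6.** For arbitrary $F$, one cannot replace $K^{\mathcal N}$ by $\overline{\operatorname{co}_{\mathcal N}K}$ unless every line through the origin is some $E_\nu$. Indeed, suppose that $\mathbb Rv$ is not. Let $F(x,sv)=-|s|$, and let $F=+\infty$ off this line. Then $K$ is closed and $\mathcal N$-convex, (1) holds, and (2) fails.

## 4. S-procedure for cones with nonempty interior

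In this section $C\subset Y$ is a convex cone with $0_Y\in C$ and $\operatorname{int}C\ne\emptyset$, and we assume

$$\mathcal F+C\times\{0\}\subset\mathcal F.\tag{10}$$

This holds for conic constraints. There one is given $f:X\to\mathbb R$ and $G:X\to Y$, and sets $F(x,y)=f(x)$ if $G(x)\in y-C$, and $F(x,y)=+\infty$ otherwise. With $H:=(G,f)$, we then have $\mathcal F=H(X)+C\times\mathbb R_+$.

Put $B:=\operatorname{co}_{\mathcal N}K$ and $k:=k_B$. Then $k\le h$. By (10) and Lemma 3.1, $B+C\times\mathbb R_+\subset B$ and

$$k(y+c)\le k(y)\qquad\text{for all }y\in Y,\ c\in C.\tag{11}$$

For $d\in\operatorname{int}C$, let $q_d$ be the gauge of $(C-d)\cap(d-C)$. It is a continuous seminorm, and $sd\pm y\in C$ whenever $s>q_d(y)$.

The first result requires no Slater point. It also reduces the closure to a limit along one line.

**Theorem 4.1.** *Assume (10). Let $\mathcal N$ be complete and contain $\nu_d$ for some $d\in\operatorname{int}C$. The following statements are equivalent:*

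(i) *(2) holds.*

(ii) *$\omega\notin\overline{\operatorname{co}_{\mathcal N}K}$.*

(iii) *$(\epsilon d,-1)\notin\operatorname{co}_{\mathcal N}K$ for some $\epsilon>0$.*

*Consequently, the $S_F$-procedure is valid if and only if $\omega\in\overline{\operatorname{co}_{\mathcal N}K}$ implies $\omega\in K$.*

**Proof.** Under (i), $B$ lies in a closed half-space that omits $\omega$, so (ii) holds. Clearly (ii) implies (iii).

Assume (iii). Then $k(d)\ge-1/\epsilon$. Take $(y_0,r_0)\in\mathcal F$. For all large $s$, (11) gives $s\,k(d)=k(sd)\le r_0$. Hence $k(d)=-\beta$ with $0\le\beta\le1/\epsilon$. For $s>\sigma>q_d(y)$, we get from (11) that

$$-\beta(s+\sigma)=k((s+\sigma)d)\le k(y+sd)\le k((s-\sigma)d)=-\beta(s-\sigma).\tag{12}$$

In particular, $k(y)\ge k(y+sd)>-\infty$.

Put $\psi_y(s):=k(y+sd)+\beta s$ for $s\ge0$. Suppose $\psi_y(s_0)<+\infty$ and let $\tau>0$. The sequence $(\psi_y(s_0+n\tau))_{n\ge0}$ is finite by (11), convex because $\nu_d\in\mathcal N$, and bounded by (12). It is therefore nonincreasing. Hence $\psi_y$ is nonincreasing, and by (12) it has a finite limit $m(y)\le k(y)$.

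As in Step 1 of Proposition 2.2, $m$ is homogeneous and satisfies $m(y+td)=m(y)-\beta t$. It inherits (11). It also inherits (4), since the finitely many terms involved are finite for large $s$. For $\sigma>q_d(v)$ we obtain

$$m(y+v)\le m(y-\sigma d)=m(y)+\beta\sigma,$$

so $m$ is Lipschitz. Proposition 2.2 gives $\mu\in Y'$ with $\mu\le m\le h$. This is (i). □

For $p$ scalar inequalities, Theorem 4.1 applies with the $p$ directions $(1,\dots,1),e_1,\dots,e_{p-1}$. When a Slater point exists, neither an interior direction nor a closure is needed.

**Theorem 4.2.** *Assume (10), and assume $h(y_0)<+\infty$ for some $y_0\in-\operatorname{int}C$. Let $\mathcal N=\mathcal N_\Delta$ with $\Delta$ total. Then (2) holds if and only if $\omega\notin\operatorname{co}_{\mathcal N}K$.*

**Proof.** Necessity follows as before. Suppose $\omega\notin B$. Put $d:=-y_0$ and choose $r_0$ with $(y_0,r_0)\in\mathcal F$. For $s>q_d(y)$, (11) gives $k(y)\le k(sy_0)\le sr_0$. Thus $k\le q:=|r_0|q_d$. Since $\omega\notin B$, it follows that $k(0_Y)=0$.

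We claim that

$$k(y+z)\le k(y)+q(z)\qquad\text{for all }y\in Y,\ z\in\mathbb R\Delta.\tag{13}$$

The numbers $a_n:=k(y+nz)$, $n\ge0$, satisfy $2a_{n+1}\le a_n+a_{n+2}$ and $a_n\le q(y)+nq(z)$. If $a_1=-\infty$, there is nothing to prove. Otherwise all the $a_n$ are finite, and convexity gives $a_n\ge a_0+n(a_1-a_0)$. Hence $a_1-a_0\le q(z)$, which is (13).

Let $E$ be the span of finitely many linearly independent elements of $\Delta$. By (13) and $k(0_Y)=0$, the restriction $k|_E$ is finite and Lipschitz. Proposition 2.2, applied in $E$, gives a linear form on $E$ below $k|_E$. Extend it by the Hahn-Banach Theorem to $\mu_E\in Y'$ with $\mu_E\le q$. The forms dominated by $q$ constitute a $w^*$-compact set. A cluster point $\mu$ of the net $(\mu_E)$ therefore exists, and $\mu\le k$ on $\operatorname{span}\Delta$.

Finally, every $y\in Y$ is a limit of points $y'\in\operatorname{span}\Delta\cap(y+\operatorname{int}C)$. By (11), $k(y)\ge k(y')\ge\langle\mu,y'\rangle$. Passing to the limit gives $\mu\le k\le h$ on $Y$. □

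**Corollary 4.3.** *Let $f:X\to\mathbb R$ and $G:X\to Y$, with $G(a)\in-\operatorname{int}C$ for some $a\in X$. Assume that*

$$A:=\mathbb R_+H(X)+C\times\mathbb R_+$$

*is $\mathcal N_\Delta$-convex for some total set $\Delta$. The following statements are equivalent:*

(i) *$f(x)\ge0$ whenever $G(x)\in-C$.*

(ii) *Some $\lambda\in Y'$, nonnegative on $C$, satisfies $f+\langle\lambda,G\rangle\ge0$ on $X$.*

**Proof.** Clearly (ii) implies (i). Under (i) we have $\omega\notin A$, while $A\supset\operatorname{co}_{\mathcal N_\Delta}K$. Theorem 4.2 gives $\lambda$ with $f(x)+\langle\lambda,G(x)+c\rangle\ge0$ for all $x\in X$ and $c\in C$. This is (ii). □

In [2, Theorem 3] and [9, Proposition 5.2], the cone $\mathbb R_+(H(X)+Z)$ is assumed convex for some $Z$ with $(0_Y,0)\in Z\subset C\times\mathbb R_+$. Adding $C\times\mathbb R_+$ to that cone gives $A$, which is then convex. So Corollary 4.3 contains both results. Example 5.2 shows that it is strictly stronger.

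## 5. S-procedure with one constraint averaged at a time

We now take $Y=\mathbb R^p$, $C=\mathbb R^p_+$ and $\mathcal N=\{\nu_{e_1},\dots,\nu_{e_p}\}$. Convexlike conditions in the sense of Fan [4] average all the functions simultaneously. For homogeneous data with a Slater point, it is enough to average the objective and one constraint.

**Corollary 5.1.** *Let $f,g_1,\dots,g_p$ be real functions on a cone $X$, positively homogeneous of the same positive degree. Assume that $g_i(a)<0$ for some $a\in X$ and all $i$. Assume also that, for every $i$ and all $x',x''\in X$, some $x\in X$ satisfies*

$$f(x)\le\frac{f(x')+f(x'')}2,\qquad g_i(x)\le\frac{g_i(x')+g_i(x'')}2,$$

$$g_j(x)\le\max\{g_j(x'),g_j(x'')\}\quad\text{for }j\ne i.$$

*Then the classical S-procedure is valid.*

**Proof.** By homogeneity, $K=\mathcal F=H(X)+\mathbb R^{p+1}_+$. The displayed inequalities make this set $\mathcal N$-convex. Apply Theorem 4.2. □

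**Example 5.2.** On $\mathbb R^3$, let $\ell(x):=2|x_1|+2|x_2|-x_3$ and $U:=\{x:x_3>|x_1|+|x_2|\}$. Writing $s^+:=\max\{s,0\}$, define

$$\phi(x):=\max\{\ell(x),\,x_1^+x_2^+/x_3\}\ \text{ on }U,\qquad \phi:=\ell\ \text{ elsewhere}.$$

Near each nonzero boundary point of $U$ we have $\phi=\ell$. Hence $\phi$ is continuous and homogeneous, and it is convex on each line parallel to an axis that misses the origin. By continuity it is convex in each variable everywhere. Its slopes at $+\infty$ in the three variables are $2,2,0$, so $f:=\phi-2x_1-2x_2$ is nonincreasing in each variable.

With $g_i(x):=x_i$, we obtain $K=A=\operatorname{epi}f$. This set is $\mathcal N$-convex and Slater's condition holds, so Corollary 4.3 applies. However, $A$ is not convex, since

$$\phi(1,0,4)=\phi(0,1,4)=0<\tfrac1{16}=\phi(\tfrac12,\tfrac12,4).$$

The convexity hypothesis of [2, Theorem 3] and [9, Proposition 5.2] thus fails for every choice of $Z$. □

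It remains to see whether the coordinate directions suffice when there is no Slater point and no interior direction is added.

**Proposition 5.3.** *For the coordinate rules, the equivalence*

$$(2)\iff\omega\notin\overline{\operatorname{co}_{\mathcal N}K}$$

*holds for all $F$ satisfying (10) with $C=\mathbb R^p_+$ if and only if $p\le2$.*

**Proof.** The implication from left to right always holds, and the case $p=1$ is covered by Theorem 4.1.

Let $p=2$ and $\omega\notin\overline B$. By Theorem 4.2 we may assume that $h=+\infty$ on the open negative quadrant. The derivation of (12) did not use the rule $\nu_d$. With $d=(1,1)$, it shows that $k>-\infty$ and that $k(d)$ is finite. So $k$ is finite on the open positive quadrant.

The functions $k(1,\cdot)$ and $k(\cdot,1)$ are monotone and midpoint convex, hence convex. By homogeneity, $k$ is convex on each of the half-planes $\{y_1>0\}$ and $\{y_2>0\}$. Let $\mu$ be a subgradient at $d$ of the restriction of $k$ to the open positive quadrant. Homogeneity gives $\langle\mu,d\rangle=k(d)$. A local minimum of a convex function is global, so $\mu\le k$ on both half-planes. By (11), this extends to their closures. Therefore $\mu\le h$ everywhere, and (2) holds.

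Let $p=3$, with indices taken modulo $3$. Put

$$\phi_0(y):=\max_i(y_{i+1}-2y_{i+2}),\qquad W_i:=\{y:\ -5y_{i+1}\le y_i<0,\ y_{i+2}\ge0\}.$$

With $y^+$ denoting the coordinatewise positive part, define

$$\phi(y):=\begin{cases}\phi_0(y)&\text{if }y\in\mathbb R^3_+,\\ \phi_0(y^+)+6|y_i|\,y_{i+2}/y_{i+1}&\text{if }y\in W_i,\\ +\infty&\text{otherwise.}\end{cases}$$

This function is homogeneous and has a closed domain. Each added term is nonnegative and continuous on the relatively open part $W_i$ of that domain. Hence $\phi$ is lower semicontinuous.

We check that $\phi$ is convex in each variable, with slopes at most $31$. By cyclic symmetry it suffices to vary $y_1$. A line parallel to $e_1$ that meets the domain is of one of three kinds.

(a) If $y_2,y_3\ge0$, the domain on the line is $[-5y_2,+\infty[$. For $y_1\ge0$ the function is convex, with slopes in $[-2,1]$. When $y_2>0$, it is affine on $[-5y_2,0]$, with slope $-6y_3/y_2\le0$. If $y_2>3y_3$, the right slope at $0$ is zero. Otherwise the left slope is at most $-2$. In both cases the function is convex.

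(b) If $y_2<0$, the domain on the line is $[0,+\infty[$, and the function is $\phi_0(y_1,0,y_3)+6|y_2|y_1/y_3$. It is convex, with slopes at most $1+30$.

(c) If $y_3<0$, the domain on the line is $[|y_3|/5,+\infty[$, and the function is $\phi_0(y_1,y_2,0)+6|y_3|y_2/y_1$. It is convex, with slopes at most $1$.

It follows that $f(y):=\phi(y)-31(y_1+y_2+y_3)$ is convex and nonincreasing in each variable. Take $X=\operatorname{dom}f$ and $g_i(x)=x_i$. Then $K=\operatorname{epi}f$ is closed and $\mathcal N$-convex, and $\omega\notin K$.

The four points

$$(-5,1,0),\qquad(0,-5,1),\qquad(1,0,-5),\qquad(4,4,4)$$

sum to zero, and $\phi$ takes the values $1,1,1,-4$ at them. So the values of $f$ at these points sum to $-1$. Hence $f$ has no linear minorant, and (2) fails.

For $p>3$, use the same function of the first three coordinates. □
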